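# Pareto Optimal Classification under Capacities with Little Envy between Large Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When classes have limited capacity, an envy-free and Pareto optimal randomized assignment always exists, but finding one is PPAD-hard. The best known polynomial-time guarantee that retains exact Pareto optimality allows envy by a factor of about 2, and this can occur between two halves of the population. We show that relaxing envy-freeness to large groups removes the obstacle. Given utilities in $[0,1]$ and integer capacities, we compute an exactly Pareto optimal assignment that is $\epsilon$-group-envy-free for every pair of groups that each contain a $\gamma$ fraction of the individuals. The running time is $2^{\mathrm{poly}(1/(\epsilon\gamma))}$ times a fixed polynomial. For every fixed $\epsilon$, a second polynomial-time algorithm is exactly Pareto optimal, keeps envy within a factor $2+\epsilon$ for all pairs of individuals, and lowers it to $1+\epsilon$ for all but an $\epsilon$ fraction of pairs. The last guarantee extends from polynomially many samples to a population, provided that utilities are observed at prediction time and the capacities may change by a total of $\epsilon$.

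## CCS CONCEPTS

• **Computing methodologies** → **Machine learning**; • **Theory of computation** → *Algorithmic game theory*.

## KEYWORDS

Group envy-freeness, Pareto optimality, matching markets, approximation schemes, generalization

## 1 INTRODUCTION

Many automated decisions hand out something scarce, such as places in a program, loans of a given type, or advertising slots. Economics asks two things of such a decision. It should be *envy-free*: nobody prefers another person's outcome. It should also be *Pareto optimal*: nobody can be made better off without hurting someone else. The second requirement is what makes the first demanding, since giving everyone the same lottery already eliminates envy.

Hylland and Zeckhauser [15] proved that lotteries with both properties always exist. Tröbst and Vazirani [21] proved that finding them is PPAD-hard. Known polynomial-time algorithms give up a constant factor on one side. Maximizing Nash welfare, the product of the utilities, gives Pareto optimality and envy within a factor $2+\epsilon$ [14, 21]. Alternatively, one can have exact envy-freeness and lose a factor of about $e^{1/e}$ in efficiency [10].

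Hossain, Mladenovic, and Shah [13] proposed a weaker notion for machine learning, *group envy-freeness*. On average, the members of one group should not prefer the outcomes given to another group. They showed that this notion generalizes from samples and that it can be costly in terms of a principal's loss. They did not ask whether it can be combined with Pareto optimality.

The obvious attempts fail. Optimizing welfare subject to fairness only guarantees Pareto optimality among fair classifiers. Nash welfare does not improve when we pass to groups. For example, take two classes with $n/2$ seats each, and let half of the $n$ individuals have utilities $(1,0)$ and the other half $(1,1/2)$. Nash welfare gives the whole first class to the first half. The entire second half then envies the first by a factor of 2.

This leads to our question: *Does relaxing envy-freeness to groups make it possible to compute a classifier that is nearly envy-free and exactly Pareto optimal?*

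### 1.1 Our Contributions

The answer is yes, and the groups need not be specified in advance. We work with known utilities and unrestricted randomized classifiers. The principal is represented by the capacities of the classes.

Section 3 introduces a variant of Nash welfare in which an individual has high priority until her utility reaches a threshold. If every threshold is slightly below the value of a lottery that some large group could be given, then everyone reaches her threshold.

Section 4 uses a fixed point argument to find such thresholds that are also high enough to remove almost all envy. They have a short approximate description, and they are robust: every optimal solution for nearby thresholds is also fair. We can therefore guess them coarsely without giving up exact Pareto optimality.

Section 5 derives two algorithms for $n$ individuals, $d$ classes, and integer capacities.

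- **Theorem 1.** For every fixed $\epsilon$, one can compute in polynomial time a Pareto optimal classifier that is $(2+\epsilon)$-envy-free, and in which at most $\epsilon n^2$ ordered pairs have envy above a factor $1+\epsilon$. This keeps the envy and efficiency guarantees of [21] and makes the envy factor nearly optimal on almost all pairs.
- **Theorem 2.** For utilities in $[0,1]$, one can compute a Pareto optimal classifier that is $\epsilon$-group-envy-free for all pairs of groups with at least $\gamma n$ members each. The time is $2^{\mathrm{poly}(1/(\epsilon\gamma))}$ times a polynomial whose degree depends on neither parameter.

Section 6 gives a learning version with sample size polynomial in $d$ and $1/\epsilon$. The learned classifier reads an individual's utilities. It is exactly Pareto optimal on the population for capacities within $\epsilon$ of the given ones.

### 1.2 Related Work

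*Envy-freeness in machine learning.* Our group notion is that of [13]. Exempting a small fraction of pairs is due to Balcan et al. [2], who measure envy additively. Both papers minimize a loss subject to fairness, and neither guarantees Pareto optimality. Gölz et al. [12] study fair classification under a cardinality constraint.

*Matching markets.* Our finite model is the one-sided matching market. Its equilibria are PPAD-hard to approximate to inverse-polynomial error [6], and to constant error under the PCP-for-PPAD conjecture [4, 18]. Polynomial-time algorithms are known for a constant number of individuals or classes [1, 5]. When both numbers are unbounded, the closest results are [10, 21]. We know of no earlier polynomial-time algorithm for general utilities that combines exact Pareto optimality with arbitrarily small envy between all large groups, or on almost all pairs.

*Techniques.* Lemma 3 builds on Varian's observation that an efficient allocation has an individual who envies nobody [22]. Its factor 2 is the one proved for Nash welfare in [21]. Fixed points that raise the weights of envious individuals appear in the existence proofs of [3, 7]. Measuring utilities against common reference outcomes goes back to Pazner and Schmeidler [19]. Sampling an equilibrium and enumerating the samples is the method of Lipton et al. [17]. Closest in spirit are smooth Nash equilibria [8], where restricting deviations to spread-out distributions makes computation easier. Section 5.2 uses low-rank approximation in the manner of Frieze and Kannan [9]. Sampling by itself would give only approximate efficiency. Exact efficiency comes from the robust fixed point of Lemma 4.

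## 2 PRELIMINARIES

Let $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. We write $\mathbb E_i$ for the average over $i\in[n]$, and $|x|$ for the sum of the coordinates of a nonnegative vector. Inequalities, maxima, and minima of vectors are coordinatewise. The input is rational and has length $\ell$, and $n,d\ge2$.

**Classifiers:** Class $y\in[d]$ has an integer capacity $c_y\ge1$, and $\sum_y c_y\ge n$. Let $\Delta$ be the set of lotteries over $[d]$. A *classifier* is a tuple $P=(p_1,\dots,p_n)\in\Delta^n$ with $\sum_i p_i\le c$. By the Birkhoff–von Neumann theorem, it can be implemented as a lottery over deterministic assignments that respect the capacities.

**Utility:** Individual $i$ has a utility vector $u_i\ge0$ and receives $w_i(P)=u_i\cdot p_i$. A classifier $P$ is *Pareto optimal* if no classifier $Q$ has $w(Q)\ge w(P)$ and $w(Q)\ne w(P)$.

**Envy:** Individual $i$ *$\alpha$-envies* $j$ if $u_i\cdot p_j>\alpha\, w_i(P)$. A classifier is *$\alpha$-envy-free* if there is no such pair. For a nonempty group $G\subseteq[n]$, let $p_G$ be the average lottery of its members. As in [13], $P$ is *$\epsilon$-group-envy-free* on $(G,\widehat G)$ if
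$$\frac1{|G|}\sum_{i\in G}\big(u_i\cdot p_{\widehat G}-w_i(P)\big)\le\epsilon .$$
The two groups may overlap.

**Top means:** The *top-$\gamma$ mean* of a random variable $X\ge0$ is $\int_0^\infty\min\{1,\Pr[X>t]/\gamma\}\,dt$. The top-$\gamma$ means of $X$ and $Y$ differ by at most $1/\gamma$ times the Wasserstein distance $\int_0^\infty|\Pr[X>t]-\Pr[Y>t]|\,dt$. Let $\sigma_i(P)$ be the top-$\gamma$ mean of $u_i\cdot p_j$ for uniformly random $j$. Equivalently,
$$\sigma_i(P)=\max\Big\{\frac1{\gamma n}\sum_j\theta_j\,u_i\cdot p_j\ :\ \theta\in[0,1]^n,\ |\theta|=\gamma n\Big\}.$$
In particular, $\sigma_i(P)\ge u_i\cdot p_G$ whenever $|G|\ge\gamma n$.

**Distance:** For positive vectors $w,w'$, let
$$D(w,w')=\mathbb E_i\left[1-\frac{\min\{w_i,w'_i\}}{\max\{w_i,w'_i\}}\right].$$
This is a metric, because
$$(1-xy)_+\le(1-x)_++(1-y)_+\qquad\text{for all }x,y\ge0.\tag{1}$$

## 3 NASH WELFARE WITH THRESHOLDS

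In Sections 3 and 4 we assume that $u_i\in[0,1]^d$ and $\max_y u_i(y)\ge1/2$ for all $i$. Each application begins by arranging this. Fix rational $\gamma,\eta\in(0,1/10]$ and set
$$\rho=\gamma\eta^2/3,\qquad \kappa=\eta\rho^2/100 .$$

**The program:** We replace the logarithm by a piecewise linear function, so that our program can be solved exactly. Let $g_k=(1+\kappa)^{-k}$, and let $g=g_K$ be the first of these numbers below $\eta/(8n)$. Let $L:\mathbb R\to\mathbb R$ be continuous with $L(0)=0$. Give it slope $1/g$ below $g$, slope $1/g_k$ on $[g_{k+1},g_k]$ for $0\le k<K$, and slope 1 above 1. Then $L$ is concave, and every supergradient $\lambda$ of $L$ at $w\in[0,1]$ satisfies
$$\lambda w\le1,\qquad \lambda w\ge\frac1{1+\kappa}\ \text{ if } w\ge g,\qquad \lambda\ge\frac1{2g}\ \text{ if } w\le g.\tag{2}$$

Define
$$f(w,s)=\eta L(w)+(1-\eta)L(\min\{w,s\}).$$
For *thresholds* $s\in[0,1]^n$, let $\mathrm{LP}(s)$ be the problem of maximizing $\sum_i f(w_i(P),s_i)$ over all classifiers. It is a linear program of size polynomial in $\ell$, $1/\kappa$, and the length of $s$. Let $\mathcal P$ be the set of classifiers that are optimal for some $s$. By continuity, $\mathcal P$ is compact. Since $f$ is strictly increasing in $w$, **every classifier in $\mathcal P$ is Pareto optimal.**

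We prove three facts about this program. Lemma 1 gives supporting prices. Lemma 2 shows that utilities depend stably on the thresholds. Lemma 3 identifies thresholds that everyone reaches.

**Lemma 1.** *Let $P$ be optimal for $\mathrm{LP}(s)$, and let $w=w(P)$. Then $w_i>g$ for all $i$. Moreover, there are prices $\pi\in[0,n]^d$ and weights $a_i$ such that, with $b_i=\pi\cdot p_i$:*

1. *$\sum_i b_i=\pi\cdot c$, and $b_i\le a_i$ for all $i$.*
2. *$a_i\,(u_i\cdot q/w_i-1)\le\pi\cdot q-b_i$ for all $i$ and all $q\in\Delta$.*
3. *$\eta/(1+\kappa)\le a_i\le1$. If $w_i>s_i$, then $a_i\le\eta$. If $w_i<s_i$, then $a_i\ge1/(1+\kappa)$.*

*Proof.* Duality gives $\pi\ge0$ such that $\sum_i b_i=\pi\cdot c$ and each $p_i$ maximizes $f(u_i\cdot p,s_i)-\pi\cdot p$ over $\Delta$. We may assume that some class has price 0. Otherwise all classes are full, so $\sum_y c_y=n$, and we can subtract the smallest price from all prices.

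Optimality of $p_i$ gives a supergradient $\lambda_i$ of $f(\cdot,s_i)$ at $w_i$ with
$$\lambda_i(u_i\cdot q-w_i)\le\pi\cdot q-b_i\qquad\text{for all }q\in\Delta .$$
Put $a_i=\lambda_iw_i$, which is at most 1 by (2). Taking $q$ to be a free class gives $b_i\le a_i$. Hence $\pi_y\le\pi\cdot c\le n$ for every $y$.

If $w_i\le g$, then $\lambda_i\ge\eta/(2g)>4n$. Taking $q$ to be the favorite class of $i$ gives $\lambda_i/4\le n$, a contradiction. So $w_i>g$. Part 2 is now the displayed inequality, and part 3 follows from (2). ◻

Since $a_i\ge\eta/2$, part 2 implies
$$u_i\cdot q\le w_i\,(1+2\pi\cdot q/\eta)\qquad\text{for all }i\text{ and }q\in\Delta.\tag{3}$$

**Lemma 2.** *Let $P$ and $P'$ be optimal for $\mathrm{LP}(s)$ and $\mathrm{LP}(s')$, with utilities $w$ and $w'$. If $\mathbb E_i|s'_i-s_i|/w_i\le\kappa^2$, then $D(w,w')\le\rho/2$.*

*Proof.* Let $a,a'$ be the weights from Lemma 1. Put
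$$r_i=w'_i/w_i,\qquad e_i=1-\min\{r_i,1/r_i\},\qquad T_i=a_i(r_i-1)+a'_i(1/r_i-1).$$
Summing part 2 with $q=p'_i$ gives $\sum_i a_i(r_i-1)\le\sum_i\pi\cdot p'_i-\pi\cdot c\le0$. Adding the symmetric inequality gives $\sum_iT_i\le0$. Also $T_i\ge-e_i$ for every $i$.

Call $i$ *regular* if $|s'_i-s_i|\le\kappa w_i$ and $e_i>2\kappa$. At most $\kappa n$ individuals fail the first condition. So the values $e_i$ of the irregular individuals sum to at most $3\kappa n$.

Suppose $i$ is regular and $r_i>1$. Then $r_i-1\ge e_i>2\kappa$, so $w'_i-s'_i>w_i-s_i$. Thus $w'_i>s'_i$ or $w_i<s_i$. In either case, part 3 gives $a'_i\le(1+\kappa)a_i$. Therefore
$$T_i=e_i(a_ir_i-a'_i)\ge e_ia_i(r_i-1-\kappa)\ge\eta e_i^2/4 .$$
If $i$ is regular and $r_i<1$, then $w'_i-s'_i<w_i-s_i$, so $a_i\le(1+\kappa)a'_i$. Again $T_i=e_i(a'_i/r_i-a_i)\ge\eta e_i^2/4$.

It follows that $\sum_{i\text{ regular}}e_i^2\le12\kappa n/\eta$. By Cauchy–Schwarz, $D(w,w')\le3\kappa+\sqrt{12\kappa/\eta}\le\rho/2$. ◻

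**Attainable lotteries:** Informally, $q$ is attainable at $w$ if a $\gamma$ fraction of the population can be given $q$ while the rest nearly keep the utilities $w$. Formally, let $\mathcal A_\tau(w)$ be the set of $q\in\Delta$ for which there are $x_1,\dots,x_n\in\mathbb R^d_{\ge0}$ with
$$|x_j|\le1,\quad \sum_j|x_j|=(1-\gamma)n,\quad \gamma nq+\sum_jx_j\le c,\quad \sum_j\Big(|x_j|-\frac{u_j\cdot x_j}{w_j}\Big)_+\le\tau n .$$
Let $R^\tau_i(w)=\max\{u_i\cdot q:q\in\mathcal A_\tau(w)\}$. This is the value of a linear program, and it is nondecreasing in $\tau$. For classifiers with positive utilities $w=w(Q)$ and $w'=w(Q')$,
$$\sigma(Q)\le R^0(w),\qquad R^\tau(w)\le R^{\tau+D(w,w')}(w').\tag{4}$$
For the first inequality, take $x_j=(1-\theta_j)q_j$, where $\theta$ attains $\sigma_i(Q)$. For the second, (1) shows that replacing $w_j$ by $w'_j$ raises the $j$th term of the last constraint by at most $(1-w_j/w'_j)_+$.

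**Lemma 3.** *Let $P$ be optimal for $\mathrm{LP}(s)$, and let $w=w(P)$. Then $R^{3\rho}(w)\le3w/\eta$. If also $s\le R^{3\rho}(w)/(1+3\eta)$, then $w\ge s$ and $P$ is $(2+\kappa)$-envy-free.*

*Proof.* Let $B=\max_i b_i\le1$. Take $q\in\mathcal A_{3\rho}(w)$, with vectors $x_j$. Part 2 of Lemma 1, scaled by $|x_j|$, gives
$$\pi\cdot x_j\ge b_j|x_j|-\big(|x_j|-u_j\cdot x_j/w_j\big)_+ .$$
Therefore
$$\gamma n\,\pi\cdot q\le\pi\cdot c-\sum_j\pi\cdot x_j\le\sum_jb_j(1-|x_j|)+3\rho n\le\gamma n(B+\eta^2).$$
So every lottery in $\mathcal A_{3\rho}(w)$ costs at most $B+\eta^2$. The first claim follows from (3).

Now assume the bound on $s$, and choose $r$ with $b_r=B$. Part 2 gives
$$R^{3\rho}_r(w)\le(1+\eta^2/a_r)\,w_r\le(1+2\eta)\,w_r .$$
Hence $s_r<w_r$, and so $B\le a_r\le\eta$. In words, the largest spender has low priority, which forces everyone to spend little.

For any $i$ and $j$, part 2 now gives $u_i\cdot p_j/w_i\le1+\eta/a_i\le2+\kappa$. Finally, suppose $w_i<s_i$. Then $a_i\ge1/(1+\kappa)$, so
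$$R_i^{3\rho}(w)\le\big(1+(1+\kappa)(\eta+\eta^2)\big)w_i\le(1+3\eta)w_i .$$
This gives $s_i\le w_i$, a contradiction. ◻

## 4 FINDING THE THRESHOLDS

The thresholds must be low enough for Lemma 3 and high enough to remove envy. There is a further difficulty. Lemma 2 controls utilities but not lotteries, which can change abruptly when ties are broken differently. We therefore choose thresholds that work for all classifiers with approximately the right utilities.

A *test family* is a compact set $\mathcal Z$ of pairs $(Q,z)$ with $Q\in\mathcal P$ and $0\le z\le\sigma(Q)$. Here $z_i$ is a value against which individual $i$ compares her own outcome under $Q$. Let $m=\lceil4/\eta^2\rceil$. The maximum of no vectors is taken to be 0.

**Lemma 4.** *For every test family $\mathcal Z$, there are thresholds $s^*$ and an optimal solution of $\mathrm{LP}(s^*)$, with utilities $w^*$, such that:*

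1. *$(1+3\eta)s^*$ is a convex combination of maxima of at most $m$ vectors $z$. Each of these vectors occurs in $\mathcal Z$ and satisfies $z\le R^\rho(w^*)$.*
2. *$\mathbb E_i(z_i/w^*_i-1)_+\le4\eta$ for every $(Q,z)\in\mathcal Z$ with $D(w(Q),w^*)<\rho$.*

*Proof.* Let $\mathcal K$ be the compact convex set of classifiers in which all utilities are at least $g$. It contains $\mathcal P$. Fix $P\in\mathcal K$, with utilities $w$. Call $z$ *near* $P$ if some $(Q,z)\in\mathcal Z$ satisfies
$$D(w(Q),w)\le\rho\qquad\text{and}\qquad z_i\le4w_i/\eta\ \text{ for all }i.$$
Call $z$ *strictly near* $P$ if all of these inequalities can be made strict.

Let $\mathcal T(P)$ be the set of vectors $t$ with two properties:

- $t$ is a convex combination of maxima of at most $m$ vectors near $P$.
- $\mathbb E_i(z_i-t_i)_+/w_i\le\eta$ for every $z$ strictly near $P$.

The set $\mathcal T(P)\subseteq[0,1]^n$ is convex. To see that it is nonempty, start from $t=0$, and replace $t$ by $\max\{t,z\}$ as long as some $z$ violates the second property. Each step raises $\mathbb E_it_i/w_i$ by more than $\eta$. This quantity never exceeds $4/\eta$, so there are at most $m$ steps.

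The correspondence $\mathcal T$ has a closed graph. The first property passes to limits by Carathéodory's theorem and compactness of $\mathcal Z$. The second passes to limits because a vector strictly near $P$ remains strictly near throughout a neighborhood of $P$.

The set $\mathrm{Opt}(s)$ of optimal solutions of $\mathrm{LP}(s)$ is also nonempty and convex, and has a closed graph. Apply Kakutani's theorem on $[0,1]^n\times\mathcal K$ to
$$(s,P)\ \mapsto\ \frac{\mathcal T(P)}{1+3\eta}\times\mathrm{Opt}(s).$$
Let $(s^*,P^*)$ be a fixed point. Put $w^*=w(P^*)$ and $t=(1+3\eta)s^*$.

By (4), every $(Q,z)\in\mathcal Z$ with $D(w(Q),w^*)\le\rho$ has $z\le R^\rho(w^*)$. This proves part 1 and shows that $t\le R^\rho(w^*)$. Lemma 3 then gives $s^*\le w^*$, so $t\le(1+3\eta)w^*$.

Lemma 3 also gives $R^\rho(w^*)\le3w^*/\eta$. Hence every $z$ in part 2 is strictly near $P^*$, and
$$\mathbb E_i(z_i/w^*_i-1)_+\le\mathbb E_i(z_i-t_i)_+/w^*_i+3\eta\le4\eta .\qquad ◻$$

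We do not compute this fixed point. We enumerate a list that contains an approximation to it. Set
$$\beta=\frac{\kappa^2}{2m},\qquad N=\Big\lceil\frac{36}{\eta^2\kappa^4}\Big\rceil .$$

**Covers and candidates:** A finite set $\mathcal V\subseteq[0,1]^n$ *covers* $\mathcal Z$ if, for all $(Q,z)\in\mathcal Z$ and $P\in\mathcal P$, some $v\in\mathcal V$ has $\mathbb E_i|v_i-z_i|/w_i(P)\le\beta$. A *candidate* is an average of $N$ maxima of at most $m$ vectors of $\mathcal V$, divided by $1+3\eta$. There are at most $(|\mathcal V|+1)^{mN}$ candidates.

**Trimming:** A candidate $\hat s$ may be much too high for a few individuals. To correct this, solve $\mathrm{LP}(\hat s)$, let $\hat w$ be the resulting utilities, and define the *trimmed* thresholds
$$s'=\min\{\hat s,\ R^{2\rho}(\hat w)/(1+3\eta)\}.$$
This takes $n+1$ linear programs.

**Lemma 5.** *If $\mathcal V$ covers $\mathcal Z$, then some candidate $\hat s$, with trimmed thresholds $s'$, has the following properties.*

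1. *If $Q$ is optimal for $\mathrm{LP}(\hat s)$ or $\mathrm{LP}(s')$, and $(Q,z)\in\mathcal Z$, then $\mathbb E_i(1-w_i(Q)/z_i)_+\le5\eta$. Terms with $z_i=0$ count as zero.*
2. *Every optimal solution of $\mathrm{LP}(s')$ is $(2+\kappa)$-envy-free.*

*Proof.* Take $s^*$ and $w^*$ from Lemma 4, and measure errors in the norm $\|x\|=\mathbb E_i|x_i|/w^*_i$. Sample $N$ terms independently from the convex combination in part 1 of that lemma. By Lemma 3, each term lies between 0 and $3w^*/\eta$. So their average has expected error at most $3/(\eta\sqrt N)\le\kappa^2/2$.

Fix a sample with at most this error, and replace each vector $z$ in it by an approximation from $\mathcal V$. This adds error at most $m\beta=\kappa^2/2$. We obtain a candidate with $\|\hat s-s^*\|\le\kappa^2$.

By Lemma 2, every optimal solution of $\mathrm{LP}(\hat s)$ has utilities within distance $\rho/2$ of $w^*$. Thus (4) gives
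$$(1+3\eta)s^*\le R^\rho(w^*)\le R^{2\rho}(\hat w).$$
Trimming therefore moves no coordinate away from $s^*$. So $\|s'-s^*\|\le\kappa^2$, and every optimal solution of $\mathrm{LP}(s')$ also has utilities within $\rho/2$ of $w^*$.

For part 1, inequality (1) and Lemma 4 give
$$\mathbb E_i\Big(1-\frac{w_i(Q)}{z_i}\Big)_+\le\mathbb E_i\Big(\frac{z_i}{w^*_i}-1\Big)_++D(w(Q),w^*)\le5\eta .$$
For part 2, let $w'$ be the utilities of an optimal solution of $\mathrm{LP}(s')$. Then $D(\hat w,w')\le\rho$, so $(1+3\eta)s'\le R^{2\rho}(\hat w)\le R^{3\rho}(w')$. Now apply Lemma 3. ◻

## 5 PARETO OPTIMALITY WITH LITTLE ENVY

It remains to choose test families and construct small covers.

### 5.1 Almost All Pairs of Individuals

**Theorem 1.** *Given nonnegative utilities, integer capacities, and $\epsilon\in(0,1)$, a deterministic algorithm computes in time $(nd)^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(\ell)$ a classifier such that:*

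1. *It is Pareto optimal.*
2. *It is $(2+\epsilon)$-envy-free.*
3. *There are at most $\epsilon n^2$ ordered pairs $(i,j)$ in which $i$ $(1+\epsilon)$-envies $j$.*

*Proof.* Scale each utility vector to have maximum 1, and replace zero vectors by the all-ones vector. This affects none of the three properties. Set $\gamma=\epsilon/10$, $\eta=\epsilon^2/20$, and $\mathcal Z=\{(Q,\sigma(Q)):Q\in\mathcal P\}$.

*The cover.* Let $M=\lceil(27/(\eta^2\gamma\beta))^2\rceil$, and let $\mathbf e_y$ be the $y$th unit vector. A *sketch* is an average of $M$ vectors of the form $\alpha\mathbf e_y$, where $\alpha\in[0,3/\eta]$ is a multiple of $1/(nM)$. A list of $M$ sketches $x_1,\dots,x_M$ defines a vector $v$: its coordinate $v_i$ is the top-$\gamma$ mean of $u_i\cdot x_1,\dots,u_i\cdot x_M$, capped at 1. Let $\mathcal V$ consist of all these vectors. Then $|\mathcal V|\le(d(3nM/\eta+1))^{M^2}$.

To see that $\mathcal V$ covers $\mathcal Z$, fix $Q\in\mathcal P$ with prices $\pi$, and put $k_y=1+2\pi_y/\eta$. By Lemma 1 and (3),
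$$u_i(y)\le k_yw_i(Q),\qquad k\cdot q_j\le3/\eta,\qquad 1\le k_y\le3n/\eta .$$
In particular, $u_i\cdot q_j\le H_i$, where $H_i=3w_i(Q)/\eta$.

For an individual $j$, consider the random vector that equals $\frac3{\eta k_y}\mathbf e_y$ with probability $\eta k_yq_j(y)/3$ for each $y$, and equals 0 otherwise. Its mean is $q_j$, and its inner product with $u_i$ lies in $[0,H_i]$. Average $M$ independent copies after rounding their coefficients down to multiples of $1/(nM)$. Nonzero coefficients are at least $1/n$, so rounding has relative error at most $1/M$. The result is a sketch $x$ with
$$\mathbb E\,|u_i\cdot x-u_i\cdot q_j|\le2H_i/\sqrt M\qquad\text{for every }i.$$

Now draw $M$ individuals $j$ independently and uniformly, and sketch each of their lotteries. The empirical distribution of the sampled values $u_i\cdot q_j$ is within expected Wasserstein distance $H_i/\sqrt M$ of their distribution over all $j$. Sketching adds at most $2H_i/\sqrt M$. So the resulting $v\in\mathcal V$ satisfies
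$$\mathbb E\,|v_i-\sigma_i(Q)|\le\frac{9\,w_i(Q)}{\eta\gamma\sqrt M}.$$
For any $P\in\mathcal P$, applying (3) with the prices of $P$ gives $\mathbb E_i\,w_i(Q)/w_i(P)\le1+2/\eta\le3/\eta$. Hence $\mathbb E_i|v_i-\sigma_i(Q)|/w_i(P)$ has expectation at most $\beta$, and some $v$ meets this bound.

*The algorithm.* For every candidate, compute the trimmed thresholds $s'$ and solve $\mathrm{LP}(s')$. Return a solution with properties 2 and 3, which can be checked directly. Property 1 always holds.

Such a solution exists. Let $Q$ be the solution for the candidate of Lemma 5. It has property 2 because $\kappa\le\epsilon$. If $\sigma_i(Q)>(1+\epsilon)w_i(Q)$, then $1-w_i(Q)/\sigma_i(Q)>\epsilon/2$. By Lemma 5, at most $10\eta n/\epsilon=\epsilon n/2$ individuals are of this kind. Every other individual $(1+\epsilon)$-envies fewer than $\gamma n$ individuals. This gives property 3. The running time follows because $M$, $m$, $N$, and $1/\kappa$ are polynomial in $1/\epsilon$. ◻

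### 5.2 All Pairs of Large Groups

For utilities in $[0,1]$, Theorem 1 already bounds the envy between groups with at least $\gamma n$ members by $\epsilon+\epsilon/\gamma^2$. Averaging over groups allows a faster algorithm, in which the accuracy no longer affects the exponent of $n$ and $d$. The first step is to show that only $O(n)$ seats matter, however large the capacities are.

Fix for each individual a strict ranking of the classes that is consistent with her utilities. A classifier is *non-wasteful* if, whenever $i$ receives class $y$ with positive probability, every class that she ranks above $y$ is full. Among the optimal solutions of $\mathrm{LP}(s)$, one that minimizes the total expected rank is non-wasteful. It is found by one more linear program.

**Lemma 6.** *For every integer $T\ge1$, one can compute in time $\mathrm{poly}(T,\ell)$ a vector $0\le c'\le c$ with $|c'|\le Tn$ such that every non-wasteful classifier $Q$ satisfies*
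$$\sum_y\Big(\sum_iq_i(y)-c'_y\Big)_+\le\frac nT.\tag{5}$$

*Proof.* If $|c|\le Tn$, take $c'=c$. Otherwise, let the individuals in turn take their $T$ best remaining seats, and let $c'_y$ count the seats taken from class $y$. Call $y$ *exhausted* if $c'_y=c_y$. Exhausted classes contribute nothing to (5).

The classes that are full under $Q$ have at most $n$ seats in total. So at most $n/T$ individuals took seats only from these classes. Consider any other individual $i$, and let $y_i$ be her best class that is not full under $Q$. Her lottery is supported on $y_i$ and the classes above it. She took a seat ranked at or below $y_i$. Hence all classes above $y_i$ are exhausted, and either $y_i$ is exhausted or she took one of its seats.

These individuals therefore put a load of at most $c'_y$ on each class $y$ that is not exhausted. The remaining individuals have a total load of at most $n/T$. ◻

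**Theorem 2.** *Given utilities in $[0,1]$, integer capacities, and $\epsilon,\gamma\in(0,1)$, a deterministic algorithm computes in time $2^{\mathrm{poly}(1/(\epsilon\gamma))}\,\mathrm{poly}(\ell)$ a Pareto optimal classifier that is $\epsilon$-group-envy-free on every pair $(G,\widehat G)$ with $|G|,|\widehat G|\ge\gamma n$.*

*Proof.* Replace each utility $u$ by $(1+u)/2$. This preserves Pareto optimality, halves group envy, and ensures that $w_i\ge1/2$. Assume without loss of generality that $\gamma\le1/10$. Set $\eta=\epsilon\gamma/12$ and $T=\lceil4/(\gamma\beta)\rceil$, and take $c'$ from Lemma 6. Let $U$ be the matrix with rows $u_i$, and use the test family
$$\mathcal Z=\{(Q,\,Uq_{\widehat G})\ :\ Q\in\mathcal P\text{ satisfies (5)},\ |\widehat G|\ge\gamma n\}.$$

*The cover.* Take $q=q_{\widehat G}$ as in $\mathcal Z$, and put $q'=\min\{q,c'/(\gamma n)\}$. By (5), $|q-q'|\le1/(\gamma T)\le\beta/4$. Define
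$$A_{iy}=u_i(y)\sqrt{c'_y}/n,\qquad x_y=q'_y\sqrt{n/c'_y},$$
with $x_y=0$ when $c'_y=0$. Then
$$Ax=Uq'/\sqrt n,\qquad \|A\|_F^2\le T,\qquad \|x\|_2^2\le1/\gamma .$$

Let $k=\lceil256T/(\gamma\beta^2)\rceil$. All singular values of $A$ after the first $k$ are at most $\sqrt{T/k}$. So projecting $x$ onto the top $k$ right singular vectors (all of them, if there are fewer) changes $Ax$ by at most $\beta/16$ in Euclidean norm. In that subspace, a grid of $2^{\mathrm{poly}(1/(\epsilon\gamma))}$ points comes within $\beta/(16\sqrt T)$ of every point of the ball of radius $\gamma^{-1/2}$.

Let $\mathcal V$ consist of the images of these points under $\sqrt n\,A$, with coordinates clipped to $[0,1]$. We allow a further error of $\beta/8$ for rational approximation, which can be achieved in polynomial time per point. Then every $z$ occurring in $\mathcal Z$ has some $v\in\mathcal V$ with
$$\mathbb E_i|v_i-z_i|\le\beta/2.\tag{6}$$
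Since all utilities are at least $1/2$, the set $\mathcal V$ covers $\mathcal Z$.

*The algorithm.* For every candidate $\hat s$, compute a non-wasteful optimal solution $Q$ of $\mathrm{LP}(\hat s)$. Each is Pareto optimal and satisfies (5). Define
$$\mathrm{Env}(Q)=\max_{|\widehat G|\ge\gamma n}\mathbb E_i\big(u_i\cdot q_{\widehat G}-w_i(Q)\big)_+ .$$
We have $(z_i-w_i)_+\le(1-w_i/z_i)_+$ for $0<z_i\le1$. So by Lemma 5, one of these solutions has $\mathrm{Env}(Q)\le5\eta$.

To recognize a good solution, put $G_v=\{i:v_i>w_i(Q)\}$ for each $v\in\mathcal V$, and compute
$$\max_{v\in\mathcal V}\ \max_{|\widehat G|\ge\gamma n}\ \frac1n\sum_{i\in G_v}\big(u_i\cdot q_{\widehat G}-w_i(Q)\big).$$
The inner maximum is found by sorting the individuals $j$ by $\sum_{i\in G_v}u_i\cdot q_j$. This estimate is at most $\mathrm{Env}(Q)$. It is also at least $\mathrm{Env}(Q)-\beta/2$. Indeed, take $z=Uq_{\widehat G}$ attaining $\mathrm{Env}(Q)$, and $v$ as in (6). Using $G_v$ in place of $\{i:z_i>w_i(Q)\}$ loses at most $|v_i-z_i|$ for each $i$.

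Return the solution with the smallest estimate. It has $\mathrm{Env}(Q)\le6\eta$. So the envy between any two groups with at least $\gamma n$ members is at most $6\eta/\gamma$. On the original scale, this is at most $12\eta/\gamma=\epsilon$. ◻

## 6 GENERALIZATION

Now let individuals $x$ be drawn from an unknown distribution. A classifier is a map $x\mapsto h(x)\in\Delta$. Capacities are fractions $c\in[0,1]^d$ with $|c|\ge1$, and $h$ *respects* them if $\mathbb E\,h(x)\le c$. It is *Pareto optimal for $c$* if it respects $c$, and no classifier respecting $c$ is weakly better almost surely and strictly better with positive probability. A sample does not reveal demand exactly, so we allow the capacities to change slightly.

We use the following consequence of the bound of Goldberg and Jerrum [11] and quantifier elimination [20]. Suppose that membership in a parametrized family of sets is expressed by one first-order formula over the reals. If the formula has $O(1)$ quantifier blocks, $O(d)$ variables and parameters, and $J\ge2$ polynomial inequalities of bounded degree, then the family has VC dimension at most $\mathrm{poly}(d)\log J$.

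**Theorem 3.** *Suppose that the nonnegative utility vector $u(x)$ is observed both in training and at prediction time. From $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ independent samples, and in polynomial time for fixed $\epsilon$, one can learn a classifier $h$ such that, with probability at least $1-\delta$:*

1. *$h$ is Pareto optimal for some capacities $\tilde c$ with $\|\tilde c-c\|_1\le\epsilon$.*
2. *$\Pr[u(x)\cdot h(x')>(1+\epsilon)\,u(x)\cdot h(x)]\le\epsilon$ for independent individuals $x,x'$.*

*For utilities in $[0,1]$, it follows that $h$ is $(\epsilon+\epsilon/\gamma^2)$-group-envy-free on every pair of measurable groups of probability at least $\gamma$.*

*Proof.* Draw $n$ individuals $x_1,\dots,x_n$, and give class $y$ a capacity of $\lfloor nc_y\rfloor+1$. Normalize utilities and choose parameters as in Theorem 1, with accuracy $\epsilon/2$. In that proof, each candidate computes an individual's threshold from her own utility vector. It is thus a function $\hat s(x)$ on the whole population. The list of these $(nd)^{\mathrm{poly}(1/\epsilon)}$ functions does not depend on the sample.

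*Extending a solution.* For each candidate, solve $\mathrm{LP}(\hat s)$ on the sample, obtaining $P$ and dual prices $\pi$. For any $x$, let $F(x)$ be the polytope of lotteries that maximize
$$f(u(x)\cdot p,\hat s(x))-\pi\cdot p .$$
To break ties consistently, minimize $\frac12\sum_i\|q_i\|_2^2$ subject to $q_i\in F(x_i)$ and $\sum_iq_i=\sum_ip_i$. This convex quadratic program is solvable in polynomial time [16]. Let $\pi'$ be multipliers for its last constraint, and define
$$h(x)=\arg\min_{p\in F(x)}\ \tfrac12\|p\|_2^2+\pi'\cdot p .$$
Then $h(x_i)=q_i$. The classifier $Q$ has the same loads as $P$ and maximizes the same Lagrangian, so it is also optimal for $\mathrm{LP}(\hat s)$.

Return the $h$ with the fewest $(1+\epsilon)$-envious pairs in the sample. By part 1 of Lemma 5 and the counting argument in Theorem 1, it has at most $\epsilon n^2/2$ such pairs.

*Uniform convergence.* Fix a candidate, represent $x$ by $(u(x),\hat s(x))$, and regard $(\pi,\pi')$ as parameters. The events $h(x)(y)>t$ and the envy event in part 2 are expressed by formulas of the kind above, with $J=\mathrm{poly}(d,1/\epsilon,\log n)$.

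Apply the VC inequality with a union bound over candidates and classes. For class frequencies, integrate over $t$. For envy, write the average over pairs of distinct sample points as an average over permutations of averages over $\lfloor n/2\rfloor$ independent pairs, and use Jensen's and McDiarmid's inequalities. With probability at least $1-\delta$, all class frequencies and envy probabilities are within
$$\sqrt{\frac{\mathrm{poly}(d,1/\epsilon)\log n+O(\log(1/\delta))}{n}}$$
of their sample values. Choose a polynomial $n\ge4d/\epsilon$ for which this is at most $\epsilon/(4d)$. Part 2 follows.

*Pareto optimality.* Let $\bar h=\mathbb E\,h(x)$. Put $\tilde c_y=\bar h_y$ if $\pi_y>0$, and $\tilde c_y=\max\{c_y,\bar h_y\}$ otherwise. The sample loads respect the sample capacities, with equality when $\pi_y>0$. Hence $|\tilde c_y-c_y|\le\epsilon/(4d)+1/n$ for every $y$, and $\|\tilde c-c\|_1\le\epsilon$.

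Suppose that $h'$ Pareto improves on $h$. Since $h(x)\in F(x)$ and $f$ is strictly increasing in its first argument, $\pi\cdot h'(x)\ge\pi\cdot h(x)$ almost surely, and the inequality is strict with positive probability. Thus $\pi\cdot\mathbb E\,h'(x)>\pi\cdot\bar h=\pi\cdot\tilde c$, so $h'$ does not respect $\tilde c$.

Finally, take two groups of probability at least $\gamma$. Conditioned on them, the event in part 2 has probability at most $\epsilon/\gamma^2$. Envy is at most 1 on that event and at most $\epsilon$ outside it. ◻

## 7 DISCUSSION

Group envy-freeness was introduced in [13] because individual envy-freeness is too restrictive for classification. Our results give a computational reason to adopt it. Under capacity constraints, for any fixed tolerance and minimum group fraction, it can be achieved for all groups at once, together with exact Pareto optimality, in polynomial time.

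The results have limits. The polynomials in $1/\epsilon$ have high degree, so the algorithms establish tractability but are not practical, and we prove no lower bound on this dependence. The factor $1+\epsilon$ in Theorem 1 is informative when many people compete for the same outcomes. It says little when each person values the outcomes of only a few others. We also make no claim about incentives to report utilities truthfully.

Two questions remain. Can Theorem 1 be strengthened so that every individual $(1+\epsilon)$-envies at most $\epsilon n$ others, while the factor $2+\epsilon$ still holds for all pairs? And what can be guaranteed when the principal's cost for a class depends on who receives it? Lemma 3 relies on all individuals facing the same prices, so that setting needs a different argument.
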